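# How Many Controls per Case? Minimax Rates for Marginal Causal Effects in Case-Control Designs with Known Incidence Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the incidence probability $q$ is known, a case-control sample identifies the marginal causal relative risk, odds ratio and risk difference, and their efficiency bounds are known. We determine, apart from boundary cases, when these bounds can be attained, and we study what can be attained otherwise. We consider an unmatched design with $n$ cases, $m\ge n$ controls, a binary exposure and $d$ continuous confounders, where $m$ and $1/q$ grow at most polynomially in $n$. The risk divided by $q$ has Hölder smoothness $\alpha$, the treatment mechanism has smoothness $\beta$, overlap holds, and the covariate density is only bounded above and below. With at most $q^{-2}$ controls per case, the minimax error for the relative risk is $n^{-1/2}+m^{-(\alpha+\beta)/d}$, up to a factor $n^{o(1)}$. The curse of dimensionality is then borne by the controls alone. In general, efficient estimation is governed by two sharp polynomial thresholds: one needs $n^{d/(2\alpha+2\beta)-1}$ controls per case, and the disease must be rare enough. No number of controls compensates for failure of the second condition. When $\beta\le\max(\alpha,1)$ we find the minimax exponent for all such $m$ and $q$. It has infinitely many regimes as the smoothness varies.

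## 1 Introduction

Controls are usually much easier to find than cases, yet the standard advice is to take no more than four or five per case. This advice rests on first-order variance formulas. It ignores the bias from adjusting for confounders without a parametric model. We show that extra controls reduce this bias at a polynomial rate, and that the incidence of the disease determines how far they can do so.

### 1.1 Formulation of the estimation problem.

**Population and parameters of interest.** Let $W\in[0,1]^d$ be baseline covariates with density $f$, let $A$ be a binary exposure, and let $Y$ be a binary outcome with known incidence $q=P(Y=1)\le 1/2$. Put

$$g(w)=P(A=1\mid W=w),\qquad r_a(w)=\frac{P(Y=1\mid A=a,W=w)}{q},\qquad \theta_a=\int r_af .$$

Under consistency and no unmeasured confounding, $EY_a=q\theta_a$. The parameter $\psi$ is any one of the following:

- the relative risk $\theta_1/\theta_0$;
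- the odds ratio $\theta_1(1-q\theta_0)/\{\theta_0(1-q\theta_1)\}$;
- the risk difference in units of $q$, namely $\theta_1-\theta_0$.

**Model.** For $s>0$, let $\|h\|_s$ be the maximum of the sup norms of the derivatives of $h$ up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Fix $\alpha,\beta>0$ and $C\ge4$. The model $\mathcal M(q)$ consists of all populations with incidence $q$ such that

$$C^{-1}\le f\le C,\quad C^{-1}\le g\le1-C^{-1},\quad r_a\ge C^{-1},\quad qr_a\le1-C^{-1},\quad \|r_a\|_\alpha\le C,\quad \|g\|_\beta\le C .$$

**Case-control sampling.** We observe $(W,A)$ on $n$ cases and $m\ge n$ controls, all independent. This is Design I of van der Laan (2008). Write $p_1(w,a)$ and $p_0(w,a)$ for the case and control densities, so that $p=qp_1+(1-q)p_0$ is the population density. Then $p_1=r_ap$. Any pair $(p_1,p_0)$ defines a population with incidence exactly $q$.

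**The estimation problem.** We study

$$R_n=\inf_{\hat\psi}\sup_{\mathcal M(q)}E|\hat\psi-\psi|,\qquad m=n^{\mu+o(1)},\quad q=n^{-\tau+o(1)},$$

for finite $\mu\ge1$ and $\tau\ge0$. A fixed number of controls per case corresponds to $\mu=1$, and a fixed incidence to $\tau=0$. Estimators may use $\alpha,\beta,C$.

### 1.2 Main results.

**Theorem 1 (At most $q^{-2}$ controls per case).** *For all $\alpha,\beta>0$, if $\mu\le1+2\tau$, then*

$$R_n=n^{o(1)}\big(n^{-1/2}+m^{-(\alpha+\beta)/d}\big).$$

A cohort contains about $q^{-1}$ controls per case, so this range extends far beyond subsampling a cohort. The limit $q^{-2}$ appears because case-control weighted averages of bounded functions of $(W,A)$ have variance of order $q^2/n+1/m$.

**Theorem 2 (When efficient estimation is possible).** *For $\alpha,\beta>0$, put*

$$\mu_0=\frac d{2(\alpha+\beta)},\qquad \tau_0=\min\Big\{\frac{d-2(\alpha+\beta)}{4(\alpha+\beta)},\ \frac{d-4\alpha}{2d+8\alpha}\Big\}.$$

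*(i) If $\mu<\mu_0$ or $\tau<\tau_0$, then $R_n\ge n^{-1/2+c}$ for some $c>0$ and all large $n$.*

*(ii) If $\mu>\mu_0$ and $\tau>\tau_0$, there are estimators such that, uniformly over $\mathcal M(q)$,*

$$\hat\theta_a-\theta_a=(\mathbb P_1-P_1)\{H_a+qr_a(1-H_a)\}+(\mathbb P_0-P_0)\{(1-q)r_a(1-H_a)\}+o_P(n^{-1/2}).\tag{1}$$

*Here $H_a=I(A=a)/P(A=a\mid W)$, and $\mathbb P_y,P_y$ are the empirical and true laws of the cases ($y=1$) and controls ($y=0$).*

The influence curve in (1) is the efficient influence curve of van der Laan (2008, Theorem 10), divided by $q$.

For example, with ten confounders and $\alpha=\beta=2$, the two thresholds are $n^{1/4}$ controls per case and incidence $n^{-1/18}$. Since $\tau_0<1/2$, *any* positive smoothness permits efficient estimation when $q\le n^{-1/2}$, given enough controls. At fixed incidence, unlimited controls move the smoothness threshold from $\alpha+\beta=d/2$ to $\alpha+\max(\alpha,\beta)=d/2$, and no further.

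Theorem 1 and Theorem 2(i) follow from one formula. Put

$$\bar\alpha=\alpha/d,\quad \bar\beta=\beta/d,\quad\kappa=1+2\tau,\quad \lambda(x)=\tau+\bar\alpha x,\quad \gamma(x)=\max\{\bar\beta x,\lambda(x)\}.$$

For integers $I\ge1$ and reals $\kappa\le y\le x$, define a bias exponent and a noise exponent,

$$B(I,x,y)=I\lambda(x)-\tau+\max\{\gamma(y),\,\bar\beta x-\lambda(x)\},$$

$$N(I,x,y)=\tfrac12\{1-(I-1)(x-\kappa)-(y-\kappa)\}.$$

Finally, let

$$e_\infty=\inf_{I,x,y}\max\{B,N\},\qquad e^*=\min\{\tfrac12,\ \mu(\bar\alpha+\bar\beta),\ e_\infty\}.$$

**Theorem 3 (The minimax exponent).** *For all $\alpha,\beta>0$ we have $R_n\ge n^{-e^*-o(1)}$. Moreover, $R_n=n^{-e^*+o(1)}$ if $\beta\le\max(\alpha,1)$, or if $\mu\le\kappa$, or if $e^*=1/2$.*

Two further cases have closed forms, derived in the Appendix. If $\beta\le\alpha$, then

$$R_n=n^{o(1)}\big(n^{-1/2}+m^{-(\alpha+\beta)/d}+q\,n^{-4\alpha/(4\alpha+d)}\big).\tag{2}$$

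If $\tau=0$ and $\alpha<\beta\le1$, then $e_\infty$ may be replaced in $e^*$ by

$$\min_{I\ge1}\ \min_{\vartheta\in\{1,\,1-\alpha/\beta\}} e(I,\vartheta),\qquad e(I,\vartheta)=\frac{(I+1)(I\alpha+\vartheta\beta)}{(I-1+\vartheta)d+2(I\alpha+\vartheta\beta)}.\tag{3}$$

The term $e(1,1)$ is the familiar exponent of Robins et al. (2009), but it is not always the minimum. For fixed $\beta<d/2$, the minimizing $I$ tends to infinity as $\alpha\downarrow0$.

### 1.3 Overview of article.

Section 2 proves two lower bounds. The first reflects a shortage of controls, and the second holds even when the control distribution is known. Section 3 constructs the estimator. It expands $\theta_a$ in the smooth ratio $p_1/p_0$, so that the rough covariate density is learned from the controls. Section 4 proves efficiency, and Section 5 is a discussion. The Appendix evaluates $e^*$.

### Some relevant literature.

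The usual advice on the number of controls goes back to Ury (1975). Wang (2020) obtains related results for logistic regression with rare events. Van der Laan (2008) derived the efficient influence curve used here and proposed case-control weighted double robust estimators, whose efficiency requires conditions on the nuisance estimators. Later work on causal parameters in case-control studies includes Coston and Kennedy (2022), Jun and Lee (2024), Y. Liu et al. (2026) and Sui et al. (2026). It concerns identification and first-order inference.

For prospective sampling, Robins et al. (2008, 2009, 2017) found the threshold $\alpha+\beta=d/2$, and the exponent $e(1,1)$ when the covariate density is sufficiently smooth. L. Liu et al. (2017) reach the threshold without smoothness of that density; see also Newey and Robins (2018). Hou and Li (2026) show that design smoothness affects minimax rates for conditional effects. With $m\asymp n$ and fixed $q$, Theorem 1 is essentially a prospective statement, and we claim no priority for that case. We know of no earlier joint rate in $(n,m,q)$, and of no earlier incidence threshold for this problem.

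We borrow several devices. The projection identity (6) and the use of Neumann series come from the work on higher order influence functions just cited. Truncating multilinear terms according to their resolutions appears in Kerkyacharian and Picard (1996), Robins et al. (2008) and Tchetgen et al. (2008). The lower bounds combine random bumps (Birgé and Massart, 1995; Robins et al., 2009) with moment matching (Lepski et al., 1999), which Zeng et al. (2024) used for causal effects with discrete covariates.

## 2 Lower bounds on the estimation error.

A *level* is a number $k=2^{d\ell}$, $\ell=0,1,\dots$. It divides $[0,1]^d$ into $k$ congruent cubes, called cells. We write $k^-=2^{-d}k$. We use repeatedly that, if the derivatives of $h$ of each order $i\le\lceil s\rceil$ are $O(\delta k^{i/d})$, then $\|h\|_s=O(\delta k^{s/d})$.

Let $\zeta_1,\zeta_2,\zeta_3$ be translates of one nonzero smooth bump with values in $[0,1/4]$, with disjoint supports inside the open unit cube. Put $\varphi=\zeta_1-(\zeta_2+\zeta_3)/2$ and $\chi=\zeta_1$. Then

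$$\int\varphi=0,\qquad \int\varphi^I>0\ \ (I\ge2),\qquad \int\chi\varphi^I>0\ \ (I\ge1).$$

A subscript on $\varphi$ or $\chi$ denotes its copy on a cell, with the same height.

For independent uniform signs $\epsilon_1,\dots,\epsilon_I$, let $t=I^{-1}\sum\epsilon_i$ and $\sigma=\prod\epsilon_i$. Averaging over one sign at a time shows that, for smooth $h$,

$$E\{\sigma h(t)\}=I^{-I}h^{(I)}(t_*)\quad\text{for some }t_*\in[-1,1].\tag{4}$$

Let $\nu_\pm$ be the law of $t$ given $\sigma=\pm1$. By (4), these two laws have the same moments of all orders below $I$.

In every construction below, $\theta_0$ and $\theta_1$ are $1+o(1)$. Each choice of $\psi$ therefore differs from its null value by $(\theta_1-\theta_0)(c_q+o(1))$, where $c_q$ is $1$ or $1/(1-q)$. To prove $R_n\gtrsim\varepsilon$, it suffices to find two priors that no test distinguishes consistently and under which $(\theta_1-\theta_0)/\varepsilon$ concentrates at bounded, separated values. Write $s_a=2a-1$.

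The two populations $p_0=1/2$, $p_1=(1\pm s_an^{-1/2})/2$ give $R_n\gtrsim n^{-1/2}$.

### 2.1 The error caused by having too few controls.

**Proposition 1.** $R_n\ge n^{-\mu(\bar\alpha+\bar\beta)-o(1)}$.

**Proof.** Fix $x>\mu$, a level $k\asymp n^x$, and an even $I$ with $I(x-\mu)>x$. Let $T=\sum_ct_c\varphi_c$, summed over the cells of level $k$. Under the two priors the $t_c$ are i.i.d. from $\nu_+$ and from $\nu_-$, respectively. With $\delta_r=c_0k^{-\bar\alpha}$ and $\delta_g=c_0k^{-\bar\beta}$, set

$$p=\tfrac12(1+T+s_a\delta_gT),\qquad p_1=p+\tfrac12\delta_rT,\qquad p_0=\frac{p-qp_1}{1-q}.$$

These are probability densities, and

$$f=1+T,\qquad g=\frac12+\frac{\delta_gT}{2(1+T)},\qquad r_a=1+\frac{\delta_rT}{1+T+s_a\delta_gT}.$$

So the population is in $\mathcal M(q)$ if $c_0$ is small.

The likelihood is a polynomial in each $t_c$, of degree at most the number of observations in $c$. The two mixture densities therefore coincide unless some cell contains at least $I$ observations. That event has probability $O(k(m/k)^I)=o(1)$.

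On the other hand,

$$\theta_1-\theta_0=-2\delta_r\delta_g\int\frac{T^2(1+T)}{(1+T)^2-\delta_g^2T^2}=-2\delta_r\delta_g\Big\{\frac1k\sum_ch(t_c)+o(1)\Big\},$$

where $h(t)=\int t^2\varphi^2/(1+t\varphi)$. We have $h^{(I)}(t)=I!\int\varphi^I/(1+t\varphi)^{I+1}>0$. By (4), the means of $h$ under $\nu_+$ and $\nu_-$ differ. The law of large numbers now gives $R_n\gtrsim k^{-\bar\alpha-\bar\beta}$. Let $x\downarrow\mu$. □

### 2.2 The error that no number of controls can remove.

**Proposition 2.** *If $e_\infty<e<1/2$, then $R_n\gtrsim n^{-e}$, even when $p_0$ is known.*

**Proof.** Choose $(I,x,y)$ with $B<e$ and $N<e$. If $I=1$ we may take $x=y$, since this leaves $N$ unchanged and does not increase $B$. Let $k$ and $j$ be the least levels that are at least $n^x$ and $n^y$, so that $k\ge j\ge n$.

Give each cell $K$ of level $j$ an independent uniform sign $\sigma_K$. Given these signs, draw $t_c\sim\nu_{\sigma_K}$ independently for the cells $c\subset K$ of level $k$. The two priors are

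$$p_0=\tfrac12,\qquad p_1=\tfrac12(1+U+s_aV),\qquad U=\delta\sum_ct_c\varphi_c,\qquad V=\pm\delta'\sum_K\sigma_K\chi_K,$$

where $\delta=c_0k^{-\bar\alpha}$ and $\delta'$ is defined by $\delta'(q\delta)^I=n^{-e}$.

*The populations are in the model.* The inequality $B<e$ gives

$$\delta'=o(j^{-\bar\alpha}),\qquad q\delta'=o(j^{-\bar\beta}),\qquad q^2\delta\delta'=o(k^{-\bar\beta}).$$

These bounds give the required smoothness, for small $c_0$, because

$$f=1+qU,\qquad r_a=\frac{1+U+s_aV}{1+q(U+s_aV)},\qquad g=\frac12+\frac{qV}2-\frac{q^2UV}{2(1+qU)}.$$

*The parameters are separated.* With $F(u,v)=(1+u)/\{(1+u)^2-v^2\}$, we have

$$\theta_1-\theta_0=2(1-q)\int VF(qU,qV).$$

The function $F$ is even in $v$, and $\partial_u^IF(0,0)=(-1)^II!$. Applying (4) at each $w$ gives the prior means

$$\pm2(1-q)(-1)^I\,I!\,I^{-I}\,n^{-e}\Big\{\sum_K\sum_{c\subset K}\int\chi_K\varphi_c^I+o(1)\Big\}.$$

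If $x=y$, the double sum equals $\int\chi\varphi^I>0$. If $x>y$, then $I\ge2$ and it tends to $\int\chi\int\varphi^I>0$. The cells $K$ contribute independently, so the prior standard deviation is $O(\delta'/\sqrt j)=o(n^{-e})$.

*The priors cannot be distinguished.* The controls carry no information. We may give the statistician a Poisson$(2n)$ number of cases, since this exceeds $n$ with probability tending to one. The cells $K$ are then independent.

Fix $K$, and let $M$ be the number of cases in it. Relative to $p_1=1/2$, the likelihood on $K$ is $L=\prod(1+U+s_aV)\ge2^{-M}$, the product running over those cases. For two values $(U,V)$ and $(U',V')$, the Poisson product formula gives

$$E_0(2^MLL')=\exp\Big\{2n/j+4n\int_K(UU'+VV')\Big\}.$$

Put $z=4n\delta^2k^{-1}\int\varphi^2$ and $z'=4n\delta'^2j^{-1}\int\chi^2$. Let $L_\pm$ be the two mixture likelihoods on $K$. Their squared Hellinger distance is at most

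$$E_0\{2^M(L_+-L_-)^2\}=4\exp(2n/j)\sinh(z')\,E\Big[\sigma_K\sigma_K'\exp\Big(z\sum_{c\subset K}t_ct_c'\Big)\Big],$$

where $(\sigma_K',t_c')$ is an independent copy of $(\sigma_K,t_c)$.

Expand the last exponential. The coefficient of $\prod_cz^{i_c}/i_c!$ is $(E\sigma_K\prod_ct_c^{i_c})^2$. It is at most one, and it vanishes unless some $i_c\ge I$. The expectation is therefore at most $(k/j)z^I\exp(zk/j)$.

Since $j\ge n$, the quantities $n/j$, $z'$ and $zk/j$ are bounded. Summing over the $j$ cells bounds the total squared Hellinger distance by a constant times

$$kz'z^I\asymp n^{1-2e}\Big(\frac n{q^2k}\Big)^{I-1}\frac n{q^2j}=n^{2(N-e)+o(1)}\longrightarrow0.\qquad\square$$

Together with the $n^{-1/2}$ bound, Propositions 1 and 2 prove the lower bound in Theorem 3.

## 3 Estimation based on the ratio of case and control densities.

We estimate $\theta_1$; the treatment of $\theta_0$ is symmetric. The final estimates are truncated to $[1/(2C),2C]$. For the odds ratio we also truncate $q\hat\theta_a$ at $1-1/(2C)$. Each $\psi$ is then a Lipschitz function of $(\theta_0,\theta_1)$. All bounds below are uniform over the model.

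Fix $0<e<\mu(\bar\alpha+\bar\beta)$ and put $\varepsilon=n^{-e}$. Let $k_0$ be the least level that is at least $n^{1/(4+4\bar\alpha)}$. Let $\bar k$ be the least level that is at least $\max\{k_0,n^{e/(\bar\alpha+\bar\beta)}\}$. Then $\bar k\le mn^{-\eta}$ for some $\eta>0$ and all large $n$. We use only the $O(\log n)$ levels between $k_0$ and $\bar k$.

### 3.1 Local moments and their products.

Let $D=\lceil\max(\alpha,\beta)\rceil-1$, and let $C_l(w)$ be the cell of level $l$ containing $w$. A *case moment* ($y=1$) or *control moment* ($y=0$) of level $l$ is a function

$$w\mapsto l\int_{C_l(w)}b(w')\,p_y(w',a)\,dw'.$$

Here $b$ is a monomial of degree at most $4D$, in coordinates that map the cell onto the unit cube.

The ratio

$$\rho_a=\frac{p_1(\cdot,a)}{p_0(\cdot,a)}=\frac{(1-q)r_a}{1-qr_a}$$

has bounded $\alpha$-Hölder norm. Let $\rho_{a,l}$ be its $L^2(p_0(\cdot,a))$ projection onto the functions that are polynomials of degree at most $2D$ on each cell of level $l$. Its coefficients are an inverse Gram matrix of control moments times a vector of case moments.

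Since $p_0$ is bounded above and below, these Gram matrices are uniformly positive definite, and the projection is bounded in sup norm. Taylor's theorem then gives $\|\rho_a-\rho_{a,l}\|_\infty\lesssim l^{-\bar\alpha}$.

**Pilot estimates.** Use half of the cases and half of the controls to form empirical moments. By Bernstein's inequality, outside an event of probability $o(1/n)$:

- all control moments are estimated to within $n^{-\eta/3}$;
- all moments of level $k_0$ are estimated to within $n^{-1/3}$.

From now on we condition on the pilot sample and assume these bounds. The exceptional event is harmless because of truncation.

Let $\hat\rho_a$ be the plug-in estimate of $\rho_{a,k_0}$, and put $\hat\omega_a=1-q+q\hat\rho_a$. This is at least $1/4$ for large $n$. Define the *details* by $\Delta_{a,k_0}=\rho_{a,k_0}-\hat\rho_a$ and $\Delta_{a,l}=\rho_{a,l}-\rho_{a,l^-}$ for $l>k_0$. Then

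$$\rho_{a,k}=\hat\rho_a+\sum_{l\le k}\Delta_{a,l},\qquad\|\Delta_{a,l}\|_\infty\lesssim l^{-\bar\alpha}.\tag{5}$$

**Definition.** A function of $w$ is *regular* if it is a polynomial in control moments and in entries of inverses of uniformly positive definite matrices that are linear in control moments. The coefficients may be bounded functions of $w$ and of the pilot sample.

A *factor* of level $l$ has the form $c_0+\sum c_iX_i$, where the $c_i$ are regular and the $X_i$ are case moments of level at most $l$. A *damped factor* has the form $c_0+q\sum c_iX_i$. All degrees and numbers of terms are bounded independently of $n$.

**Lemma 1.** *Let $Z_0$ be a factor, and let $Z_1,\dots,Z_t$ be damped factors of levels $l_1,\dots,l_t$, with $t$ bounded. Then $\int Z_0\cdots Z_t\,dw$ can be estimated with root mean squared error*

$$O\Big(n^{-1/2}\prod_{i=1}^t\max(1,q^2l_i/n)^{1/2}\Big).$$

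**Proof.** For each inverted matrix $G$, let $\hat G$ be its pilot estimate. Then

$$G^{-1}=\sum_{i<L}(\mathrm{Id}-\hat G^{-1}G)^i\hat G^{-1}+(\mathrm{Id}-\hat G^{-1}G)^LG^{-1}.$$

For a fixed large $L\ge2$, dropping the remainders changes the integral by $O(1/n)$. What is left is a polynomial functional $\Phi(p_1,p_0)$, a bounded sum of integrated products of moments.

For each such product, divide the non-pilot data into blocks of sizes proportional to $n$ or $m$. Estimate each moment from its own block, multiply and integrate. The result is unbiased.

The estimation error of a moment of level $l$ has covariance at $(w,w')$ bounded in absolute value by a constant times

$$\{1+l\,I(w'\in C_l(w))\}/n_*.$$

Here $n_*=m$ for a control moment, $n_*=n$ for an undamped case moment, and $n_*=n/q^2$ for a damped one, with its factor $q$ included. This bound has double integral $2/n_*\le2/n$ and supremum at most $2l/n_*$.

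Write each estimated moment as its mean plus its error, and expand the product. Each nonempty set of errors gives one term. By independence, its variance is at most a constant times the double integral of the product of the corresponding covariance bounds.

Use the integral bound for one member of the set, choosing the undamped case moment if it is present. Use the supremum for the others. Each remaining control moment contributes $O(n^{-\eta})$, and each remaining damped moment contributes $O(q^2l_i/n)$. This proves the bound. Finally, average the estimator over all assignments of observations to blocks, which cannot increase its error. □

**Remark 1.** Suppose that $q^2l_i/n\le n^{-c}$ for all $i\ge1$. Then the sets with two or more errors contribute $O(n^{-1/2-c'})$ in $L^2$, for some $c'>0$. After averaging, the single-error terms add up to the derivative of $\Phi$ in the direction of the centred empirical laws of the non-pilot data.

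### 3.2 The basic estimator.

Fix a level $k$. Let $\mathbf b$ be the vector of rescaled monomials of degree at most $D$, and write $\langle h\rangle=k\int_{C_k(w)}h$. Put

$$\mathbf U=\langle\mathbf b\,p_1(\cdot,1)\rangle,\quad\mathbf V=\langle\mathbf bf\rangle,\quad\mathbf S=\langle\mathbf b\mathbf b^\top p(\cdot,1)\rangle,\qquad\theta^{(k)}=\int\mathbf U^\top\mathbf S^{-1}\mathbf V\,dw .$$

The functions $\bar r=\mathbf b^\top\mathbf S^{-1}\mathbf U$ and $\bar v=\mathbf b^\top\mathbf S^{-1}\mathbf V$ are the $L^2(p(\cdot,1))$ projections of $r_1$ and $1/g$. Since $\theta_1=\int r_1g^{-1}p(\cdot,1)$, orthogonality gives

$$\theta_1-\theta^{(k)}=\int(r_1-\bar r)(g^{-1}-\bar v)\,p(\cdot,1)=O(k^{-\bar\alpha-\bar\beta}).\tag{6}$$

It therefore suffices to estimate $\theta^{(\bar k)}$.

For a pair of functions $h=(h_0,h_1)$, define

$$\mathbf U[h]=\langle\mathbf bh_1p_0(\cdot,1)\rangle,\quad\mathbf V[h]=\Big\langle\mathbf b\sum_ah_ap_0(\cdot,a)\Big\rangle,\quad\mathbf S[h]=\langle\mathbf b\mathbf b^\top h_1p_0(\cdot,1)\rangle .$$

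Because $\rho_{a,k}$ is a projection onto degree $2D$, these maps take the same values at $\rho$ and at its projection. Since $p=(1-q+q\rho_a)p_0$, (5) gives

$$\mathbf U=\mathbf U[\hat\rho]+\sum_{l\le k}\mathbf U[\Delta_l],\quad\mathbf V=\mathbf V[\hat\omega]+q\sum_{l\le k}\mathbf V[\Delta_l],\quad\mathbf S=\mathbf S[\hat\omega]+q\sum_{l\le k}\mathbf S[\Delta_l].$$

Expand $\mathbf S^{-1}$ in a Neumann series about $\mathbf S[\hat\omega]$. The perturbation is $O(k_0^{-\bar\alpha})$, so a fixed order, taken to be at least two, leaves a remainder $O(1/n)$.

Up to this remainder, $\theta^{(k)}$ is a sum of $(\log n)^{O(1)}$ terms. A term with $t+1$ details, of levels $l_0\ge l_1\ge\dots\ge l_t$, carries at least $t$ powers of $q$. It is thus bounded by a constant times its *size*

$$q^t\prod_{i=0}^tl_i^{-\bar\alpha}.$$

Discard the terms with $t\ge1$ and size below $\varepsilon$. Estimate the others by Lemma 1, attaching the powers of $q$ to the details of levels $l_1,\dots,l_t$. The term with no details is the integral of a regular function, so the lemma covers it too.

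Let $x_0=\infty$ if $\beta\le\alpha$, and $x_0=\max\{\kappa,\tau/(\bar\beta-\bar\alpha)\}$ otherwise. Then

$$\gamma(x)=\lambda(x)\ \text{ for }\kappa<x\le x_0,\qquad\gamma(x)=\bar\beta x\ \text{ for }x\ge x_0 .$$

For $e<e^*$, the definition of $e^*$ gives, for large $n$,

$$B(I,x,y)\le e+o(1)\quad\Longrightarrow\quad N(I,x,y)>e.\tag{7}$$

**Proposition 3.** *Let $e<e^*$ and $k\le\min(\bar k,n^{x_0})$. The estimator above has root mean squared error at most $\varepsilon n^{o(1)}$ for $\theta^{(k)}$.*

**Proof.** The discarded terms total at most $\varepsilon n^{o(1)}$. For a retained term, let $I$ be the number of $l_1,\dots,l_t$ that exceed $n^\kappa$. If $I=0$, Lemma 1 gives error at most $n^{-1/2+o(1)}$.

Otherwise, let $x\in(\kappa,x_0]$ be the mean of $\log_nl_i$ over these $I$ levels. Lemma 1 gives error at most $n^{-N(I,x,x)+o(1)}$. The term was retained and $l_0\ge n^x$, so

$$\varepsilon\le q^In^{-(I+1)\bar\alpha x}=n^{-B(I,x,x)+o(1)}.$$

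Now apply (7). □

If $e^*\le(\bar\alpha+\bar\beta)x_0$, we may take $k=\bar k$ and let $e\uparrow e^*$, which proves the upper bound in Theorem 3. This condition clearly holds if $\beta\le\alpha$ or $\mu\le\kappa$. It also holds if $e^*=1/2$, because for finite $x_0$ statement (12) of the Appendix gives

$$(\bar\alpha+\bar\beta)x_0=\bar\alpha x_0+\gamma(x_0)\ge\bar\alpha\kappa+\gamma(\kappa)\ge\tfrac12 .$$

### 3.3 The finer levels when the treatment mechanism is smoother.

It remains to treat $\alpha<\beta\le1$, where $D=0$. Above level $n^{x_0}$, the smoothness of $g$ causes cancellations between terms, and the basic expansion loses them. We preserve them by keeping the increment of $1/g$ intact.

**Proposition 4.** *Let $\alpha<\beta\le1$, $e<e^*$ and $n^{x_0}<k\le\bar k$. Then $\theta^{(k)}-\theta^{(k^-)}$ can be estimated with root mean squared error at most $\varepsilon n^{o(1)}$, uniformly in $k$.*

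**Proof.** Put

$$\pi_{a,l}=l\int_{C_l(w)}p_0(\cdot,a),\qquad u_l=\frac{\pi_{0,l}}{\pi_{1,l}},\qquad\omega_{a,l}=1-q+q\rho_{a,l}.$$

The $p(\cdot,1)$-weighted cell averages of $r_1$ and $1/g$ are $\rho_{1,l}/\omega_{1,l}$ and $v_l=1+u_l\omega_{0,l}/\omega_{1,l}$. Orthogonality of successive projections gives

$$\theta^{(k)}-\theta^{(k^-)}=(1-q)\int\frac{\pi_{1,k}\,\Delta_{1,k}\,X}{\omega_{1,k}\,\omega_{1,k^-}}\,dw,\qquad X=\omega_{1,k}(v_k-v_{k^-})=O(k^{-\bar\beta}).$$

Expand both reciprocals about $\hat\omega_1$, using (5). Up to $O(1/n)$, the increment becomes a sum of $(\log n)^{O(1)}$ terms

$$\int c\,\Delta_{1,k}\prod_{i=1}^t(q\Delta_{1,l_i})\,X\,dw,\tag{8}$$

with $c$ regular and $l_i\le k$. Such a term is $O(\varsigma k^{-\bar\beta})$, where $\varsigma=k^{-\bar\alpha}\prod_i(ql_i^{-\bar\alpha})$.

*A substitute for $X$.* Let $Z=u_k\omega_{0,k}-u_{k^-}\omega_{0,k^-}$. Direct substitution shows that $X=Z-(v_{k^-}-1)\,q\Delta_{1,k}$. For a level $j\le k^-$, put

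$$X_j=\omega_{1,j}Z-\tilde u\,\omega_{0,j}\,q\Delta_{1,k},\qquad\tilde u\in\{u_j,u_{k^-}\}.$$

Each of its two terms is a damped factor of level $j$ times a damped factor of level $k$. Moreover,

$$X_j-\omega_{1,j}X=\omega_{1,j}\,\{v_{k^-}-1-\tilde u\,\omega_{0,j}/\omega_{1,j}\}\,q\Delta_{1,k}.$$

If $\tilde u=u_j$, the braces equal $v_{k^-}-v_j=O(j^{-\bar\beta})$. If $\tilde u=u_{k^-}$, they are $O(qj^{-\bar\alpha})$ by (5). Take the better choice, and write $\Gamma(j)=\min(j^{-\bar\beta},qj^{-\bar\alpha})$. Expanding $\omega_{1,j}$ by (5) gives

$$X=\frac{X_j}{\hat\omega_1}-\sum_{l\le j}\frac{q\Delta_{1,l}}{\hat\omega_1}\,X+O\big(qk^{-\bar\alpha}\Gamma(j)\big),\tag{9}$$

with no error when $j=k^-$.

*The recursion.* Discard a term (8) if $\varsigma k^{-\bar\beta}<\varepsilon$. Otherwise substitute (9), taking for $j$ the least level in $[k_0,k^-]$ with $\varsigma qk^{-\bar\alpha}\Gamma(j)\le\varepsilon$, or $j=k^-$ if there is none. Either step costs $O(\varepsilon)$.

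The substitution produces one term containing $X_j$, which we retain. It also produces $O(\log n)$ new terms of the form (8), which we treat in the same way. In each new term, $\varsigma$ is multiplied by at most $k_0^{-\bar\alpha}$. The recursion therefore ends after a bounded number of rounds, with total error $\varepsilon(\log n)^{O(1)}$.

*The retained terms.* Put $z=\log_nk$ and $y=\log_nj$. Consider $k$ together with those $l_i$ that exceed $n^\kappa$. Let $I$ be their number, and let $x\in(\kappa,z]$ be the mean of their logarithms to base $n$. By Lemma 1 with $Z_0=c\Delta_{1,k}/\hat\omega_1$, the term can be estimated with error at most

$$n^{-\frac12\{1-I(x-\kappa)-(y-\kappa)_+\}+o(1)}.\tag{10}$$

We have $\varsigma\le n^{-I\lambda(x)+\tau+o(1)}$ and $\bar\beta z=\gamma(z)$. The term was not discarded, and $j$ was minimal. Hence

$$I\lambda(x)-\tau+\gamma(z)\le e+o(1),\qquad I\lambda(x)-\tau+\lambda(z)+\gamma(y)\le e+o(1)\ \text{ if }y>\kappa.\tag{11}$$

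Choose a triple as follows:

- if $y\le\kappa$, take $(I,x,x)$;
- if $\kappa<y\le x$, take $(I+1,x,y)$;
- if $y>x$, take $(I+1,x',x')$, where $x'=(Ix+y)/(I+1)\le y$.

In each case (10) equals $n^{-N+o(1)}$. Since $\lambda$ is affine, $\lambda$ and $\gamma$ are increasing, and $x,y\le z$, (11) gives $B\le e+o(1)$. Implication (7) finishes the proof. □

Apply Proposition 3 at the largest level not exceeding $\min(\bar k,n^{x_0})$, and add the estimated increments up to $\bar k$. By (6), the total error is at most $n^{-e+o(1)}$. Letting $e\uparrow e^*$ completes the proof of Theorem 3.

## 4 The estimator is efficient above both thresholds.

We prove Theorem 2(ii). By (12), its assumptions say that $\mu(\bar\alpha+\bar\beta)>1/2$ and $\bar\alpha\kappa+\gamma(\kappa)>1/2$. Choose $\kappa'\in(1/2,\kappa)$ and $e$ with

$$\tfrac12<e<\min\{\mu(\bar\alpha+\bar\beta),\ \bar\alpha\kappa'+\gamma(\kappa')\}.$$

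Use the estimator of Section 3.2 at level $\bar k$. Its conditional mean is a polynomial functional $\Phi(p_1,p_0)$, and $\Phi-\theta_1=o(n^{-1/2})$.

**Terms of higher order.** Every retained term with $t\ge1$ has $l_1\le n^{\kappa'}$ for large $n$. If $\gamma(\kappa')=\bar\beta\kappa'$, this holds because $\bar k\le n^{\kappa'}$. Otherwise $e<\tau+2\bar\alpha\kappa'$, and it follows from $ql_1^{-2\bar\alpha}\ge\varepsilon$.

Remark 1 therefore applies. Up to $o_P(n^{-1/2})$, the estimation error is the derivative of $\Phi$ applied to the centred empirical laws.

**The derivative.** Hold the pilot fixed. The expansions in Section 3.2 and Lemma 1 are algebraic identities, valid in a sup-norm neighbourhood of $(p_1,p_0)$. They express $\theta^{(\bar k)}-\Phi$ as a sum of $(\log n)^{O(1)}$ discarded terms and Neumann remainders.

Each integrand in this sum is a product of smooth functions of local moments, with bounded values and derivatives. At least two of these functions are $O(n^{-c})$, for some $c>0$. The gradient of each integrand with respect to the moments is therefore $O(n^{-c})$.

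A point affects a moment of level $l$ with weight at most $l$, on a set of $w$ of volume $1/l$. So the derivative of $\theta^{(\bar k)}-\Phi$ is represented by functions that tend to zero uniformly.

Differentiating $\mathbf U^\top\mathbf S^{-1}\mathbf V$ shows that the derivative of $\theta^{(\bar k)}$ is represented by

$$A\bar v+q\bar r(1-A\bar v)\ \text{ for cases},\qquad(1-q)\bar r(1-A\bar v)\ \text{ for controls}.$$

Also $\bar r-r_1\to0$ and $\bar v-1/g\to0$ uniformly. This gives (1) with the empirical laws of the non-pilot halves. Exchange the two halves and average to obtain (1) itself. Truncation has no effect with probability tending to one. □

## 5 Summary and discussion.

In the model studied here, the number of cases sets the parametric error $n^{-1/2}$. The number of controls sets the resolution at which confounding can be removed. The incidence limits what controls can achieve, because they reveal the treatment mechanism only up to a distortion of order $q$, which must be learned from the cases. When $\alpha+\beta<d/2$, no fixed number of controls per case gives root-$n$ estimation, although a growing number does if the disease is rare enough.

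One region is not settled in general. If $\beta>\max(\alpha,1)$, $\mu>1+2\tau$ and $e^*<1/2$ all hold, we have proved the lower bound, but a matching upper bound only when $e^*\le(\bar\alpha+\bar\beta)x_0$. This region is empty for $d\le2$, and it does not affect Theorems 1 and 2.

On the thresholds of Theorem 2 we determine only the exponent, and we have not optimized the factors $n^{o(1)}$. The estimators use the smoothness indices and may need expansions of high order. They show what is attainable, and their finite-sample behaviour remains to be studied.

## Appendix: Evaluation of the exponent.

**Theorem 1 and Theorem 2(i).** For every admissible triple,

$$B(I,x,y)\ge B(1,\kappa,\kappa)=\bar\alpha\kappa+\gamma(\kappa)\ge(\bar\alpha+\bar\beta)\kappa .$$

Hence $\mu\le\kappa$ implies $e^*=\min\{1/2,\mu(\bar\alpha+\bar\beta)\}$, which gives Theorem 1.

If $B(1,\kappa,\kappa)<1/2$, then taking $I=1$ and $x=y$ slightly above $\kappa$ makes both $B$ and $N$ smaller than $1/2$. Thus

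$$e_\infty\ge\tfrac12\iff\bar\alpha\kappa+\gamma(\kappa)\ge\tfrac12\iff\tau\ge\tau_0.\tag{12}$$

The last equivalence follows by solving $(\bar\alpha+\bar\beta)\kappa\ge1/2$ and $\tau+2\bar\alpha\kappa\ge1/2$ for $\tau$. It also holds with strict inequalities. Theorem 2(i) now follows from the lower bound in Theorem 3.

**Formula (2).** Let $\beta\le\alpha$, and put $z=\{(I-1)x+y\}/I\le x$. Then

$$B=I\tau+\bar\alpha(Ix+y)\ge I\tau+\bar\alpha(I+1)z,\qquad N=I\tau+\tfrac12(I+1-Iz).$$

Minimizing the maximum over $z$ gives

$$\max(B,N)\ge\tau+\frac{\bar\alpha(I+1)^2}{I+2\bar\alpha(I+1)}\ge\tau+\frac{4\bar\alpha}{1+4\bar\alpha}.$$

Equality holds at $I=1$ and $x=y=2/(1+4\bar\alpha)$. This triple is admissible whenever the right side is below $1/2$.

**Formula (3).** Let $\tau=0$ and $\alpha<\beta$. Then

$$B=I\bar\alpha x+\max\{\bar\beta y,(\bar\beta-\bar\alpha)x\},\qquad N=\tfrac12\{I+1-(I-1)x-y\}.$$

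Raising $y$ to $(1-\alpha/\beta)x$ leaves $B$ unchanged and lowers $N$. So we may take $y=\vartheta x$ with $1-\alpha/\beta\le\vartheta\le1$. Without the constraint $y\ge1$, the minimum over $x$ of $\max(B,N)$ is $e(I,\vartheta)$, which is monotone in $\vartheta$. Hence $e_\infty$ is at least the minimum in (3).

Conversely, if $e(I,1)<1/2$, its minimizer has $x>1$ and is admissible. Now let $\vartheta=1-\alpha/\beta$. Direct calculation gives $e(1,1)\le e(1,\vartheta)$. For $I\ge2$, either the minimizer is admissible or it has $y<1$. In the latter case $(I-1,x,x)$ has the same $B$ and a smaller $N$, so $e(I-1,1)\le e(I,\vartheta)$. Thus $e_\infty$ and (3) agree after taking the minimum with $1/2$.
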